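# The Price of a Fixed Direction in the Limiting Lagrangean

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeroslow's limiting Lagrangean closes the duality gap of a convex program in $R^n$ by adding small multiples of one affine form. We determine what it costs to keep that form fixed.

Let $n\ge2$, and suppose that the program has finite value and that arbitrarily small affine terms close its gap. Then there is one affine form $w$, of Euclidean norm at most $n$, such that $\theta w$ needs multipliers no larger, up to $O(\theta)$, than the best form of norm at most $\theta$. The factor $n$ is sharp. For any smaller factor and any prescribed growth function, there is a program on which every fixed direction inflates the multipliers by that function along a sequence $\theta\to0$.

With $k\ge2$ fixed directions, the worst-case factor has order $1+n/\ln k$ when $k\ge(\ln n)^2$. For smaller $k$ we determine it within a factor $O(\sqrt{\ln k})$. With a fixed subspace of dimension $\lfloor n/2\rfloor$, it is $\sqrt n$ within a factor $O(\sqrt{\ln n})$. We also find the sharp constant $1/n$ in a quantitative form of Blair's ascent ray theorem.

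**Key Words:** 1) Limiting Lagrangean; 2) Semi-infinite programming; 3) Growth of multipliers; 4) Ascent ray; 5) Covering by homothets.

---

Let $K\subseteq R^n$ be convex, and let $f_h:K\to R$ be convex for $h\in\{0\}\cup H$, where $H$ is any index set. Throughout, $n\ge2$, and the program

$$\inf f_0(x)\quad\text{subject to } f_h(x)\le0\ \ (h\in H),\quad x\in K \tag{CP}$$

has finite value $v(P)$. We identify an affine form $p$ on $R^n$ with its coefficient vector in $R^{n+1}$, and write $|p|$ for the Euclidean norm. Nonnegative multipliers $\lambda=(\lambda_h)$ of finite support *certify* $p$ if

$$f_0(x)+p(x)+\sum_{h\in H}\lambda_hf_h(x)\ge v(P)\quad\text{for all }x\in K. \tag{1}$$

In that case we call $p$ a *compensation*. Our one hypothesis on (CP) is:

**(L)** There are compensations of arbitrarily small norm.

Jeroslow [10, Corollary 3] proved that (L) holds if a feasible point lies in $\operatorname{relint}K$. The striking part of his theorem is that the compensations can be taken on a single ray. (He also weights $f_0$ by a number near one. Dividing by that weight gives (1), with the compensations still on one ray.)

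As the compensation shrinks, the multipliers may have to grow. We ask whether confinement to a ray makes them grow faster. Put

$$M(p)=\inf\Big\{\sum_h\lambda_h\ \Big|\ \lambda\text{ certifies }p\Big\}.$$

This function is convex, and it is finite exactly on the compensations. For a closed cone $\Omega\subseteq R^{n+1}$, not necessarily convex, put

$$m_\Omega(\theta)=\inf\{M(p)\mid p\in\Omega,\ |p|\le\theta\},\qquad m(\theta)=m_{R^{n+1}}(\theta).$$

Call $\Omega$ *$\rho$-efficient* if $m_\Omega(\rho\theta)\le m(\theta)+O(\theta)$ as $\theta\searrow0$. For a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, say that $\Omega$ *fails at $\rho$ by $\Phi$* if

$$m_\Omega(\rho\theta)\ge\Phi(m(\theta))\quad\text{along some sequence }\theta\searrow0. \tag{2}$$

Our main result (Theorem 2) locates an exact threshold. Every program satisfying (L) has an $n$-efficient ray. For each $\rho<n$ and each $\Phi$, there is such a program, with $m(\theta)\to\infty$, on which every ray fails at $\rho$ by $\Phi$. Theorem 3 shows how slowly the threshold falls when more directions are allowed. In particular, a factor independent of $n$ requires exponentially many rays.

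The proofs turn the question into one about ordered vector spaces: how short can a vector be if it dominates all the unit vectors of a cone? Section 1 gives upper bounds for this problem. Section 2 builds programs that force $\Omega$ to solve it, and Section 3 combines the two.

The limiting Lagrangean grew out of Blair's ascent ray theorem [2]. It was extended and rederived by Duffin and Jeroslow [5], Borwein [3, 4], and Karney and Morley [11]. See [7] for a recent discussion. These are existence and limit theorems, and we know of no earlier comparison between the multipliers needed on a ray and those needed off it. On the geometric side, the closest work is that of Rogers and Zong [13], Januszewski and Lassak [9], and Gluskin, Litvak and Tomczak-Jaegermann [6]. Borrowed ideas are identified where they are used. For standard convex analysis we refer to [12].

## Section 1: Dominating the Unit Vectors of a Cone

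Let $Q$ be a closed convex cone with nonempty interior in a normed space of dimension $d$, where $1\le d\le n$. Write $u\preceq w$ for $w-u\in Q$, and let $A=\{u\in Q\mid\|u\|\le1\}$. A set $W$ is *dominating* if each $u\in A$ satisfies $u\preceq w$ for some $w\in W$. Its *radius* is $\sup_{w\in W}\|w\|$.

**Lemma 1:** Let $X$ be a random vector with density proportional to $e^{-\|x\|}$ on $Q$. Then $E\|X\|=d$. For $u\in A$, $t\ge0$ and Borel $Y\subseteq Q$,

$$\Pr(X\in tu+Y)\ge e^{-t}\Pr(X\in Y). \tag{3}$$

*Proof:* The volume of $tA$ is proportional to $t^d$. Hence $\|X\|$ has density $t^{d-1}e^{-t}/(d-1)!$, whose mean is $d$. For (3), note that $tu+Y\subseteq Q$ and $\|tu+x\|\le t+\|x\|$. Q.E.D.

The next lemma is known. It provides a "volumetric spanner" in the sense of Hazan and Karnin [8], and the proof is the exchange argument used in [1].

**Lemma 2:** There are $v_1,\dots,v_{2d}\in A$ such that every $u\in A$ can be written $u=\sum_ic_i(u)v_i$ with $\sum_ic_i(u)^2\le1$.

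*Proof:* Fix coordinates, and choose the $v_i\in A$ to maximize the determinant of $G=\sum_iv_iv_i^T$. The maximum is positive. For $u\in A$, put $\tau=u^TG^{-1}u$ and $G'=G+uu^T$, so that $\det G'=(1+\tau)\det G$.

Let $v$ run through $v_1,\dots,v_{2d},u$. The numbers

$$\det(G'-vv^T)=(1-v^TG'^{-1}v)\det G'$$

have sum $(d+1)\det G'$, and each is at most $\det G$. Thus $(d+1)(1+\tau)\le2d+1$, and $\tau<1$. Take $c_i(u)=v_i^TG^{-1}u$, whose squares sum to $\tau$. Q.E.D.

**Theorem 1:** Let $r$ and $k$ be positive integers.

(i) There is a dominating set $\{w\}$ with $\|w\|\le d$. If the norm is Euclidean, one can take $\|w\|<n$.

(ii) If $r\le n$, some subspace of dimension at most $r$ meets the interior of $Q$ and contains a dominating set of radius at most $3n/\sqrt r$.

(iii) If $r\le n$, there is a dominating set of at most $8^r$ points with radius at most $6n/\sqrt r$.

(iv) If $k>2r^2e^r\ln(4n+1)$, there is a dominating set of at most $k$ points with radius at most $1+6n/r$.

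Part (i) is a conical form of the Minkowski–Radon inequality for centroids. Part (iv) uses random covering in the manner of Rogers. Lemma 2 is what makes its dependence on $n$ only logarithmic.

*Proof:* (i) Put $w=EX$. Let $a$ be a linear functional nonnegative on $Q$, and let $u\in A$. By (3) with $Y=Q$, we have $\Pr(a(X)\ge t\,a(u))\ge e^{-t}$. Integrating over $t$ gives $a(w)\ge a(u)$. Since $Q$ is closed, $u\preceq w$.

Also $\|w\|\le E\|X\|=d$. For a Euclidean norm and $d\ge2$ this inequality is strict, because $X$ is not confined to a ray. If $d=1$, then $d<n$.

(ii) Split $\{1,\dots,2d\}$ into $r$ blocks, possibly empty, each of size at most $\lceil2d/r\rceil\le3n/r$. Let $g_\ell$ be the sum of the $v_i$ in block $\ell$. The vector $g=\sum_\ell g_\ell=\sum_iv_i$ is interior to $Q$, since the $v_i$ span the space.

Given $u\in A$, let $t_\ell$ be the largest $|c_i(u)|$ in block $\ell$, or zero if the block is empty. Then $\sum t_\ell^2\le1$, so

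$$u\preceq\sum_\ell t_\ell g_\ell,\qquad\sum_\ell t_\ell\le\sqrt r.$$

As $\|g_\ell\|\le3n/r$, the span of the $g_\ell$ is the required subspace.

(iii) Replace $t_\ell$ by $\lceil\sqrt r\,t_\ell\rceil/\sqrt r$. The numerators are nonnegative integers with sum at most $2r$. This leaves at most $\binom{3r}{r}\le8^r$ vectors, each of norm at most $6n/\sqrt r$.

(iv) Label $u\in A$ by the integer vector obtained by rounding each $rc_i(u)$ toward zero. The squares of its entries sum to at most $r^2$, and hence so do their absolute values. There are therefore at most $(4d+1)^{r^2}$ labels. Choose a representative $u'\in A$ of each label that occurs. If $u$ has the label of $u'$, then $|c_i(u)-c_i(u')|\le2/r$ for all $i$, so

$$u\preceq u'+2g/r.$$

Let $Y=2dA$. Markov's inequality and (3) give $\Pr(X\in ru'+Y)\ge e^{-r}/2$. Draw $k$ independent copies $X_j$ of $X$. The probability that some set $ru'+Y$ contains none of them is at most

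$$(4d+1)^{r^2}\exp(-ke^{-r}/2)<1.$$

Fix an outcome in which all these sets are hit, and keep the $X_j$ that hit one. The points $(X_j+2g)/r$ form a dominating set, and their norms are at most $(r+2d+4d)/r$. Q.E.D.

## Section 2: Programs Whose Best Direction Does Not Settle

Write $x=(\xi,x_n)$ with $\xi\in R^{n-1}$, and write an affine form as

$$p(x)=z(p)\cdot\xi+\gamma(p)x_n+s(p).$$

Let $B\subseteq R^{n-1}$ be compact and convex, with $0\in B$. Say that a closed cone $\Omega$ *covers $B$ at height $S$* if, for every $y\in B$, there is $p\in\Omega$ with

$$1\le s(p)\le S,\qquad z(p)\in y+(s(p)-1)B. \tag{4}$$

Suppose that $|y|\le\delta$ on $B$, and put $b=\sqrt{1+\delta^2}$. Choose $y_1,y_2,\dots\in\operatorname{relint}B$ so that every point of $B$ is a limit of a subsequence. Given $\Phi$, set

$$\varepsilon_j=\frac1{j!},\qquad\eta_1=1,\qquad\eta_{j+1}=\frac{\eta_j}{2(1+\Phi(1/\eta_j))}.$$

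With $K=R^n$, consider the semi-infinite linear program

$$\inf x_n\quad\text{subject to }f_j(x):=-\eta_j\big[x_n+\varepsilon_j(1+y_j\cdot\xi)\big]\le0,\quad j\ge1. \tag{SI}$$

The origin is feasible, and letting $j\to\infty$ shows that every feasible point has $x_n\ge0$. So $v(P)=0$.

**Lemma 3:** The program (SI) satisfies (L), and $m(\theta)\to\infty$ as $\theta\searrow0$. For every $\rho>0$, a closed cone $\Omega$ that does not cover $B$ at height $\rho b$ fails at $\rho$ by $\Phi$.

The same statements hold if the constraints are replaced by the single Lipschitz convex constraint $f:=\sup_jf_j\le0$.

*Proof:* Put $\alpha_i=\lambda_i\eta_i$. An affine form is nonnegative on $R^n$ exactly when it is a nonnegative constant. So (1) is equivalent to

$$\sum_i\alpha_i=1+\gamma(p),\qquad\sum_i\alpha_i\varepsilon_iy_i=z(p),\qquad\sum_i\alpha_i\varepsilon_i\le s(p). \tag{5}$$

The single multiplier $\lambda_j=1/\eta_j$ certifies $\varepsilon_j(1+y_j\cdot\xi)$. With $\theta_j=b\varepsilon_j$, this gives

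$$m(\theta_j)\le1/\eta_j, \tag{6}$$

and (L) follows. If $\lambda$ certifies $p$ and $|p|\le\theta$, then (5) gives

$$1-\theta\le\theta/\varepsilon_j+\eta_{j+1}\sum_i\lambda_i$$

for every $j$. Since $\eta_j\to0$, we get $m(\theta)\to\infty$.

Suppose now that (2) does not hold. By (6), for all large $j$ there is $p_j\in\Omega$ with $|p_j|\le\rho b\varepsilon_j$, certified by multipliers of sum less than $\Phi(1/\eta_j)$. Denote the corresponding numbers in (5) by $\alpha_i^{(j)}$. Then

$$\sum_{i>j}\alpha_i^{(j)}\le\eta_{j+1}\Phi(1/\eta_j)\le\eta_j,\qquad\sum_{i<j}\alpha_i^{(j)}\le\frac{s(p_j)}{\varepsilon_{j-1}}\le\frac{\rho b}{j}.$$

As $\gamma(p_j)\to0$, it follows that $\alpha_j^{(j)}\to1$.

Put $\bar p_j=p_j/\varepsilon_j\in\Omega$. Since $B$ is convex and contains $0$, (5) gives

$$\alpha_j^{(j)}\le s(\bar p_j)\le\rho b,\qquad z(\bar p_j)\in\alpha_j^{(j)}y_j+\big(s(\bar p_j)-\alpha_j^{(j)}\big)B.$$

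Given $y\in B$, pass to a subsequence on which $y_j\to y$ and the bounded sequence $\bar p_j$ converges. Its limit lies in $\Omega$ and satisfies (4) with $S=\rho b$. So $\Omega$ covers $B$ at that height.

For the last assertion, note that $f_j\to0$ in $R^{n+1}$. Hence $f$ is Lipschitz and nonnegative, and for $\mu\ge0$ the set

$$\Gamma_\mu=\Big\{\sum_j\lambda_jf_j\ \Big|\ \lambda_j\ge0,\ \sum_j\lambda_j\le\mu\Big\},$$

with infinite sums allowed, is compact and convex. Its pointwise maximum is $\mu f$. By the minimax theorem, $x_n+p+\mu f\ge0$ on $R^n$ exactly when $x_n+p+a\ge0$ on $R^n$ for some $a\in\Gamma_\mu$. Thus $\mu$ certifies $p$ exactly when (5) holds for a summable $\lambda\ge0$ of sum at most $\mu$. Since $B$ is closed, every step above remains valid for such $\lambda$. Q.E.D.

We use two choices of $B$. The first is a simplex.

**Lemma 4:** Let $B=\delta\operatorname{conv}\{0,e_1,\dots,e_{n-1}\}$, and suppose that $\Omega$ covers $B$ at height $S$.

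(i) If $\Omega$ is a ray, then $S\ge n$.

(ii) If $\Omega$ is a union of at most $k$ rays, then $S\ge n/(e(1+\ln k))$.

(iii) If $\Omega$ is a subspace of dimension at most $r$, then $S\ge n/r$.

*Proof:* Define the linear map

$$\pi(z,s)=\Big(z/\delta,\ s-\sum_iz_i/\delta\Big)\in R^n. \tag{7}$$

The coordinates of $\pi(z,s)$ sum to $s$, and $\pi$ maps $B\times\{1\}$ onto the probability vectors. By (4), every probability vector is bounded above, coordinatewise, by $\pi(z(p),s(p))$ for some $p\in\Omega$ with $s(p)\le S$.

Suppose $\Omega$ consists of at most $k$ rays. Moving outward along those that are used, we obtain at most $k$ nonnegative vectors, each of sum $S$, such that every probability vector lies below one of them.

Fix an integer $1\le t\le n$. Each of these vectors has at most $St$ coordinates of size at least $1/t$. It therefore lies above the uniform distribution on a random $t$-subset of $\{1,\dots,n\}$ with probability at most $(St/n)^t$. Hence $k(St/n)^t\ge1$, that is,

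$$S\ge\frac{n}{t\,k^{1/t}}.$$

This also holds for $t>n$, since $S\ge1$. Taking $k=t=1$ gives (i), and taking $t=\lfloor1+\ln k\rfloor$ gives (ii).

For (iii), use the vectors lying above $e_1,\dots,e_n$ as the columns of a matrix. This matrix is nonnegative, with trace at least $n$ and rank at most $r$. Its column sums, and hence the moduli of its eigenvalues, are at most $S$. So $n\le rS$. Q.E.D.

The second choice is a polytope none of whose large projections is nearly symmetric. The existence of such bodies is due to Gluskin, Litvak and Tomczak-Jaegermann [6]. We prove the form we need.

**Lemma 5:** There is an absolute constant $c>0$ such that, for all large $n$, some polytope $B\ni0$ in the unit ball of $R^{n-1}$ is covered by no subspace of dimension at most $n/2$ at any height below $c\sqrt{n/\ln n}$.

*Proof:* Put $D=n-1$, $N=D^3$ and $\tau=4\sqrt{D\ln D}$. Draw $\zeta_1,\dots,\zeta_N$ independently and uniformly from $\{-1,1\}^D$. Fix an orthogonal projection $P$ of rank at least $D/3$. Call $i$ *long* if $\zeta_i\cdot P\zeta_i\ge D/6$. Call a pair $i\ne j$ *bad* if $|\zeta_i\cdot P\zeta_j|>\tau$.

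The variable $\zeta_i\cdot P\zeta_i$ lies in $[0,D]$ and has mean at least $D/3$, so $i$ is long with probability at least $1/5$. By Hoeffding's inequality, at least $N/10$ indices are long, except with probability at most $e^{-N/50}$. The same inequality shows that, given either vector of a pair, the pair is bad with probability at most $2D^{-8}$.

If at least $N/10$ indices lie in bad pairs, the bad pairs contain a forest with $\ell=\lceil N/20\rceil$ edges. Removing leaves one at a time shows that a given forest of this size is entirely bad with probability at most $(2D^{-8})^\ell$. There are at most $(N^2/2)^\ell$ such forests, so the total probability is at most $D^{-2\ell}\le e^{-N/50}$. Thus some long index lies in no bad pair, except with probability at most $2e^{-N/50}$.

The projections of rank at least $D/3$ have a $(1/D)$-net in operator norm with at most $(1+2D)^{D^2}$ members. For large $D$, a union bound gives one outcome that works for the entire net. For that outcome, every projection $P$ of rank at least $D/3$ has an index $i$ with

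$$\zeta_i\cdot P\zeta_i\ge D/6-1,\qquad\zeta_i\cdot P\zeta_j\ge-\tau-1\quad\text{for all }j. \tag{8}$$

Let $B=D^{-1/2}\operatorname{conv}\{0,\zeta_1,\dots,\zeta_N\}$, and suppose a subspace $\Omega$ of dimension at most $n/2$ covers $B$ at height $S$. The orthogonal projection $P$ with kernel $z(\Omega)$ has rank at least $D/3$. Take $i$ as in (8), and apply $P$ to (4) with $y=D^{-1/2}\zeta_i$. We obtain $P\zeta_i=-(s-1)P\zeta$, where $1\le s\le S$ and $\zeta\in D^{1/2}B$. Taking the inner product with $\zeta_i$ gives

$$D/6-1\le(S-1)(\tau+1).$$

Q.E.D.

## Section 3: The Main Result

We return to a general program satisfying (L). Let $C$ be its convex set of compensations, so that $0\in\operatorname{cl}C$. Let $T$ be the closed cone generated by $C$.

If $f_0\ge v(P)$ on $K$, then $M(0)=0$, and all the upper bounds below hold with the zero compensation. We call this the *trivial case*. The next lemma explains why the threshold is $n$, although affine forms have $n+1$ coefficients.

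**Lemma 6:** Except in the trivial case, $T$ contains a line.

*Proof:* Suppose that $T$ contains no line. By compactness, there is $\kappa$ such that $|a'|\le\kappa|a+a'|$ for all $a,a'\in T$.

Let $\lambda$ certify $p$. By Fenchel's duality theorem [12, Theorem 31.1], applied to two functions with the same domain $K$, there is an affine form $a$ with

$$-\sum_h\lambda_hf_h\le a\le f_0+p-v(P)\quad\text{on }K.$$

Hence $t\lambda$ certifies $p-a+ta$ for every $t\ge0$. Taking $t=0$ gives $p-a\in T$. Dividing by $t$ and letting $t\to\infty$ gives $a\in T$. Therefore $|p-a|\le\kappa|p|$.

Now $f_0+(p-a)\ge v(P)$ on $K$. Letting $p\to0$, as (L) permits, yields the trivial case. Q.E.D.

Outside the trivial case, put $L=T\cap(-T)$ and $Q=T\cap L^\perp$. Then $T=L+Q$, and $\dim Q\le n$ by Lemma 6. Section 1 applies to $Q$ in its linear span, with the Euclidean norm. If $Q=\{0\}$, we use the dominating set $\{0\}$.

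The following lemma is a uniform, quantitative version of the relative interior argument in [10, Lemma 2].

**Lemma 7:** Let $W$ be a bounded dominating set for $Q$, and let $q\in\operatorname{relint}Q$. There are $\theta_0>0$ and $\beta<\infty$ such that

$$\inf_{w\in W}M(\theta(w+q))\le m(\theta)+\frac{\theta}{\theta_0}\big(\beta-m(\theta)\big),\qquad0<\theta<\theta_0. \tag{9}$$

*Proof:* Let $Z$ consist of the points of $T$ whose norm is at most one plus the radius of $W$. Since $q\in\operatorname{relint}T$, the compact set $q+Z$ lies in

$$\operatorname{relint}T=\bigcup_{t>0}t\operatorname{relint}C.$$

Because $0\in\operatorname{cl}C$, the sets in this union are open in the linear span of $C$, and they increase with $t$ [12, Theorem 6.1]. So $\theta_0(q+Z)\subseteq\operatorname{relint}C$ for some $\theta_0>0$. The convex function $M$ is continuous on $\operatorname{relint}C$. Let $\beta$ be its maximum on $\theta_0(q+Z)$.

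Let $p\in C$ with $|p|\le\theta<\theta_0$. Put $t=\theta/\theta_0$ and $u=(1-t)p/\theta$. The orthogonal projection of $u$ on $L^\perp$ lies in $Q$ and has norm at most one. Hence some $w\in W$ has $w-u\in T$, and then $w-u\in Z$. We have

$$\theta(w+q)=(1-t)\,p+t\,\theta_0(q+w-u).$$

By convexity, $M(\theta(w+q))\le(1-t)M(p)+t\beta$. Take the infimum over $p$. Q.E.D.

**Theorem 2:** Let $n\ge2$.

(a) For every program (CP) of finite value satisfying (L), there is an affine form $w$ with $|w|\le n$ and

$$M(\theta w)\le m(\theta)+O(\theta)\quad\text{as }\theta\searrow0.$$

If $m$ is unbounded, then $M(\theta w)\le m(\theta)$ for all small $\theta$.

(b) For every $0<\rho<n$ and every nondecreasing $\Phi$, there is such a program, with $K=R^n$ and $m(\theta)\to\infty$, on which every ray fails at $\rho$ by $\Phi$. Its objective is linear. Its constraints can be either countably many linear inequalities or one Lipschitz convex inequality.

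*Proof:* (a) In the trivial case take $w=0$. Otherwise, Theorem 1(i) gives a dominating point $w'$ for $Q$ with $|w'|<n$. Choose $q\in\operatorname{relint}Q$ so small that $w=w'+q$ has norm at most $n$, and apply (9). If the monotone function $m$ is unbounded, then $m(\theta)>\beta$ for all small $\theta$.

(b) Take the simplex of Lemma 4, with $\delta$ so small that $\rho b<n$. By Lemma 4(i), no ray covers it at height $\rho b$. Apply Lemma 3. Q.E.D.

Let $\rho(n,k)$ be the infimum of the numbers $\rho>0$ such that every program in $R^n$ of finite value satisfying (L) has a $\rho$-efficient union of at most $k$ rays. Define $\sigma(n,r)$ in the same way for subspaces of dimension at most $r$. The rays and subspaces may depend on the program. Failure by $\Phi(t)=t+1$ excludes efficiency, so Theorem 2 gives $\rho(n,1)=n$.

**Theorem 3:** Let $n\ge2$.

(a) For every $k\ge2$,

$$\rho(n,k)\ge\max\Big\{1,\ \frac{n}{e(1+\ln k)}\Big\}.$$

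In the other direction, for $k\ge2$,

$$\rho(n,k)\le1+\frac{96n}{\ln k}\quad\text{if }k\ge(\ln n)^2,\qquad\rho(n,k)\le\frac{13n}{\sqrt{\ln k}}\quad\text{if }k\le8^n.$$

(b) For $1\le r\le n$,

$$n/r\le\sigma(n,r)\le3n/\sqrt r.$$

If $n$ is large and $r\le n/2$, then also $\sigma(n,r)\ge c'\sqrt{n/\ln n}$, where $c'>0$ is an absolute constant.

Each lower bound holds in the strong form of Theorem 2(b): for any smaller $\rho>0$ and any $\Phi$, one program makes every cone of the given kind fail at $\rho$ by $\Phi$.

*Proof:* For the lower bounds, combine Lemma 3 with Lemma 4 and the requirement $S\ge1$ in (4), taking $\delta$ small. For the last lower bound use Lemma 5 instead, with $\delta=1$ and $c'=c/\sqrt2$.

For the upper bounds we apply Lemma 7, in which $q$ may be arbitrarily small. In (b), use Theorem 1(ii), choosing $q$ in the subspace that it provides.

Consider the first upper bound in (a). If $k\le4096$, it follows from $\rho(n,k)\le n$. Otherwise put $r=\lfloor(\ln k)/8\rfloor\ge(\ln k)/16$. Since $r^2\le e^r$ and $\ln(4n+1)\le4\ln n\le4\sqrt k$, we have

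$$2r^2e^r\ln(4n+1)\le8k^{3/4}<k.$$

So Theorem 1(iv) applies.

The second upper bound follows from $\rho(n,k)\le n$ if $k<8$. Otherwise apply Theorem 1(iii) with $r=\lfloor\log_8k\rfloor\ge(\ln k)/(2\ln8)$. Q.E.D.

## Section 4: Relationship to Ascent Rays and to Coverings

The same constant governs the theorem from which the limiting Lagrangean arose. Let

$$a^i\cdot x\ge b_i,\qquad i=1,2,\dots \tag{10}$$

be inconsistent in $R^n$. Suppose that, for every $j$, the solution set $F_j$ of the first $j$ inequalities is nonempty. By compactness, $\Delta_j=\operatorname{dist}(0,F_j)\to\infty$.

Blair's theorem [2] (see also [10, Theorem 2]) gives one vector $w$ with $\inf_{F_j}w\cdot x\to\infty$. If a unit vector could be chosen separately for each $j$, the best value of this infimum would be $\Delta_j$, once $\Delta_j>0$. We determine the fraction of $\Delta_j$ that a fixed vector can guarantee.

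**Theorem 4:** Let $n\ge2$. For every such system there is a unit vector $w$ with

$$\inf_{x\in F_j}w\cdot x\ge\Delta_j/n\quad\text{for all large }j.$$

The statement is false if $1/n$ is replaced by any larger constant.

*Proof:* Let $Q$ be the closed cone generated by the $a^i$, and let $A$ be as in Section 1. For large $j$, let $u_j$ be the unit vector toward the point of $F_j$ nearest the origin. Then $u_j\cdot x\ge\Delta_j$ on $F_j$, and $u_j\in A$ by Farkas' lemma.

Add a small relative interior vector of $Q$ to the point of Theorem 1(i). This gives $w'$ with $|w'|<n$ and $w'-A\subseteq\operatorname{relint}Q$. The compact set $w'-A$ therefore lies in a polytope whose vertices are finite nonnegative combinations of the $a^i$. Hence there are $J$ and $\beta$ with $(w'-u)\cdot x\ge-\beta$ for all $u\in A$ and $x\in F_J$.

For large $j$, it follows that $w'\cdot x\ge\Delta_j-\beta$ on $F_j$. In particular $w'\ne0$. Since $|w'|<n$ and $\Delta_j\to\infty$, the vector $w=w'/|w'|$ is as required.

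For sharpness, take the simplex $B$ of Lemma 4, the points $y_j$ of Section 2, and the system

$$y_j\cdot\xi+x_n\ge j!,\qquad j\ge1.$$

It is inconsistent, its finite subsystems are consistent, and $\Delta_j\ge j!/b$. Suppose that a unit vector $w=(z,s)$ satisfies $w\cdot x\ge c\Delta_j$ on $F_j$ for all large $j$, where $c>0$. Linear programming duality gives numbers $\alpha_i\ge0$, depending on $j$, with

$$w=\sum_{i\le j}\alpha_i(y_i,1),\qquad\sum_{i\le j}\alpha_i\,i!\ge c\,j!/b.$$

Since $\sum\alpha_i=s\le1$, we get $\alpha_j\ge c/b-1/j$. With $\pi$ as in (7), it follows that $\pi(w)\ge(c/b-1/j)\,\pi(y_j,1)$ coordinatewise.

Every coordinate vector of $R^n$ is a limit point of the $\pi(y_j,1)$. So each coordinate of $\pi(w)$ is at least $c/b$, and $1\ge s\ge nc/b$. If $c>1/n$, this is impossible for small $\delta$. Q.E.D.

Theorem 1 also applies to the problem of covering a convex body by a few negative homothets, studied in [9].

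**Corollary 1:** Let $B\subseteq R^{n-1}$ be a convex body and $r$ a positive integer. If $r\le n$, then $B$ is covered by $8^r$ translates of $-(6n/\sqrt r)B$. If $k>2r^2e^r\ln(4n+1)$, then $B$ is covered by $k$ translates of $-(6n/r)B$.

*Proof:* Let $Q$ be the cone generated by $B\times\{1\}$. Use the norm whose unit ball is the convex hull of $\pm(B\times\{1\})$. On $Q$ this norm equals the last coordinate, and $(y,1)\preceq(z,s)$ means that $s\ge1$ and $y\in z-(s-1)B$. Apply parts (iii) and (iv) of Theorem 1. Q.E.D.

For comparison, the estimate of Rogers and Zong [13] covers $B$ by $(1+1/t)^{n-1}\,O(n\ln n)$ translates of $-tB$. When $t=\varepsilon n$ with $\varepsilon>0$ fixed, that count grows with $n$. The first count in Corollary 1 is then bounded independently of $n$.

Two remarks show that the lower bound of Theorem 2 does not depend on incidental features of the formulation.

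First, little is gained by freeing the constant term of the compensation. Suppose that only $(z(p),\gamma(p))$ is confined to a ray. In the proof of Lemma 4, consider the vectors lying above $e_1,\dots,e_{n-1}$. The one farthest along the ray has its first $n-1$ coordinates all at least one, so $S\ge n-1$. Thus failure still occurs for every $\rho<n-1$. Nor can the linear part be omitted in these examples. The $y_j$ have positive coordinates, so (5) admits no constant compensation, and the ordinary dual has value $-\infty$.

Second, the obstruction survives rescaling of the constraints. In Lemma 3, the bound on the multipliers served only to make $\sum_{i>j}\alpha_i^{(j)}$ small. Suppose $\Omega$ does not cover $B$ at height $\rho b$. Then, for infinitely many $j$, the first $j$ constraints certify no compensation in $\Omega$ of norm at most $\rho\theta_j$, whatever the multipliers. Yet they do certify an unrestricted compensation of norm at most $\theta_j$.

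Two gaps remain. For $2\le k<(\ln n)^2$, our bounds on $\rho(n,k)$ differ by a factor $O(\sqrt{\ln k})$, and we do not know whether the order is still $n/\ln k$. For subspaces, the bounds agree up to a constant when $r$ is bounded, and up to $O(\sqrt{\ln n})$ when $r=\lfloor n/2\rfloor$. We have not determined the order for intermediate $r$.
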